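# Strongly Convex Sparse Multi-label Learning with Oracle Property: Order $s\log^2 d$ Samples Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu & Shen (2019) seek the oracle property for the regression stage of an extreme multi-label classifier by placing a nonconvex penalty inside a strongly convex objective. Their convexity comes from a ridge term, which biases the estimator. We remove this term and keep the convexity. Our penalty does not depend on the design, and it equals SCAD or MCP on sparse vectors. Under a restricted eigenvalue condition, the objective is strongly convex on the whole space, even with far more features than samples. With high probability its minimizer is the unbiased oracle estimator. For Gaussian designs with $d$ features and row sparsity $s$, a sample size of order $s\log^2 d$ suffices. We also prove a converse. For $s\le d^\beta$ with $\beta<1$ and signals of the smallest recoverable order, no design-independent penalty gives both convexity and the oracle property from $o(s\log^2 d)$ samples. At the usual sample size $s\log d$, the oracle estimator is still the only stationary point of our objective.

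## 1. Introduction

Embedding methods for extreme multi-label learning, such as SLEEC (Bhatia et al., 2015), compress the labels and regress the compressed labels on the features. An $l_1$ penalty in this regression introduces bias. The SCAD penalty (Fan & Li, 2001) and the minimax concave penalty (MCP) (Zhang, 2010) were designed to remove it. Their goal is the *oracle property*: the estimator should equal the fit obtained when the true support is known.

Liu & Shen (2019) add a ridge term large enough to cancel the concavity of SCAD or MCP. Their main theorem asserts that the resulting strongly convex program returns the oracle *ridge* estimator, a property studied earlier for ridge plus MCP by Huang et al. (2016). As §2 explains, that theorem needs an additional hypothesis, and its ridge term shrinks the nonzero coefficients more strongly than the $l_1$ penalty does.

The strongest high-dimensional results without a ridge term give up convexity. They concern global or suitably chosen local solutions of a nonconvex problem (Zhang & Zhang, 2012; Fan et al., 2014; Wang et al., 2014; Feng & Zhang, 2019). Loh & Wainwright (2017) show that the oracle estimator is the unique stationary point within an $l_1$ ball, which must contain the truth and cannot be too large. Carlsson et al. (2020) obtain a unique local minimizer when the exact sparsity is known and every nonzero coefficient exceeds the Euclidean norm of the noise.

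Convex formulations have weaker guarantees. Convex penalties face general barriers (Bellec, 2018; Celentano & Montanari, 2022). Separable nonconvex penalties cannot preserve convexity when the Gram matrix is singular (Selesnick & Bayram, 2016). The nonseparable penalty of Selesnick (2017) preserves convexity by using the design matrix, and the error bound proved for it by Liu et al. (2023) has the order of the Lasso's.

This paper determines when a penalty fixed in advance of the data can give both convexity and the oracle property.

* We construct an explicit penalty whose objective is globally strongly convex and is minimized by the oracle least squares estimator. The error is $\mathcal O(\sigma\sqrt{s^*/n})$, where $s^*$ counts the nonzero coefficients. We need no incoherence condition and no upper bound on the coefficients.
* For Gaussian designs, convexity holds once $n\gtrsim s\log^2 d$. Already for $n\gtrsim s\log d$, the oracle estimator is the only stationary point in the whole space, and proximal gradient converges to it linearly from every starting point.
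* We show that the second logarithm is necessary. The lower bound covers every real-valued design-independent penalty, with no assumption of separability, symmetry or smoothness.

§2 fixes the model, and §3 defines the estimator. §4 proves the upper and lower bounds. §5 treats computation, and §6 concludes. The paper is theoretical and reports no experiments.

## 2. Preliminaries

Let $X\in\mathbb R^{d\times n}$ hold the features and $Z\in\mathbb R^{\varpi\times n}$ the label embeddings. Following Liu & Shen (2019), assume
$$Z=V^*X+W,\tag{1}$$
where $W$ has i.i.d. $N(0,\sigma^2)$ entries with $\sigma>0$. Let $S^*=\mathrm{supp}(V^*)$ and $s^*=|S^*|$. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_\infty$ is the largest absolute entry. A vector is $k$-sparse if it has at most $k$ nonzero entries. Rows of $V$ are treated as vectors in $\mathbb R^d$.

For $\gamma\ge0$, define
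$$\mathcal L(V)=\frac1{2n}\|Z-VX\|_F^2+\frac\gamma2\|V\|_F^2,\qquad \hat V_O=\mathop{\arg\min}_{\mathrm{supp}(V)\subseteq S^*}\mathcal L(V).$$
Our main case is $\gamma=0$, where $\hat V_O$ is unbiased. With $\Sigma=XX^T/n+\gamma I$, we use the standard restricted strong convexity condition
$$h^T\Sigma h\ge\kappa\|h\|^2-\tau\|h\|_1^2\qquad\text{for all }h\in\mathbb R^d,\tag{2}$$
where $\kappa>0$ and $\tau\ge0$. The restricted eigenvalue bound $h^T\Sigma h\ge\kappa\|h\|^2$ on the cone $\|h\|_1\le4\sqrt k\|h\|$ implies (2) with $\tau=\kappa/(16k)$.

Let $p_\lambda(t)=\lambda|t|+q_\lambda(t)$, where $\lambda>0$ and $q_\lambda$ is differentiable. We keep the regularity conditions of Liu & Shen (2019):

(i) $q_\lambda(0)=q_\lambda'(0)=0$;

(ii) $p_\lambda'(t)=0$ for $|t|\ge\nu$;

(iii) $-\zeta(t'-t)\le q_\lambda'(t')-q_\lambda'(t)\le0$ for $t'\ge t$.

They imply $|p_\lambda'(t)|\le\lambda$ for $t\ne0$, and $\zeta\nu\ge\lambda$. MCP satisfies them with $\nu=\lambda/\zeta$, and SCAD with $\nu=\lambda+\lambda/\zeta$.

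Up to a rescaling of the data, Liu & Shen (2019) minimize $\mathcal L(V)+\sum_{ij}p_\lambda(V_{ij})$ with $\gamma>\zeta$. Their Theorem 1 asserts that the minimizer is $\hat V_O$ when $\min_{S^*}|(\hat V_O)_{ij}|\ge\nu$ and $X$ and $V^*$ are small. Three features of that statement matter here.

1. Optimality of $\hat V_O$ also requires $\|\nabla\mathcal L(\hat V_O)\|_\infty\le\lambda$, which their hypotheses do not imply. For $V^*=0$ and fixed $X\neq0$, it fails with probability tending to one as $\sigma\to\infty$.
2. On the support, the ridge term has gradient of magnitude at least $\gamma\nu>\lambda$, which exceeds that of the $l_1$ penalty.
3. Their hypothesis $\|V^*\|_\infty\le1/(\gamma\sqrt n)$ lets the zero matrix meet their error bound $(4\sigma\sqrt\varpi+2\sqrt{s^*})/(\gamma\sqrt n)$.

## 3. The Proposed Estimator

Fix an integer $1\le k\le d$ and a number $\mu>\zeta$. Set
$$f(t)=\frac\mu2t^2+p_\lambda(t),\qquad \Lambda=\log\frac{ed}k,\qquad r=1-\frac1\Lambda,$$
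and let $\mathcal H=\{\eta\in(0,1]^d:\sum_j\eta_j\le k\}$. For $v\in\mathbb R^d$, define
$$\Psi(v)=\inf_{\eta\in\mathcal H}\sum_{j=1}^d\eta_j^r\,f\big(v_j/\eta_j^r\big),\qquad \mathscr R(v)=\Psi(v)-\frac\mu2\|v\|^2.\tag{3}$$
Writing $V_i$ for the $i$-th row of $V$, the estimator minimizes
$$\mathcal F(V)=\mathcal L(V)+\sum_{i=1}^\varpi\mathscr R(V_i)\qquad\text{over }V\in\mathbb R^{\varpi\times d}.\tag{4}$$

Lemma 1 below gives $\mathscr R(v)=\sum_jp_\lambda(v_j)$ for every $k$-sparse $v$, so sparse vectors pay no ridge penalty. Lemma 2 shows that $\Psi$ is strongly convex in the $l_1$ norm. This supplies the curvature that (2) leaves missing. The parameter $k$ only needs to be an upper bound on the row sparsity.

Two ingredients of (3) are borrowed. For $r=1$ and $p_\lambda=0$, $\Psi$ is a multiple of the squared $k$-support norm (Argyriou et al., 2012; McDonald et al., 2016), and $\mathscr R$ is the quadratic envelope of the sparsity constraint (Carlsson et al., 2020). Moving an exponent by $1/\log d$ to gain $l_1$ strong convexity is a classical device in mirror descent (Nemirovski & Yudin, 1983).

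Problem (4) splits over rows. For one row, write $L$ for its part of $\mathcal L$, and put $\widetilde L=L-\frac\mu2\|\cdot\|^2$ and $F=\widetilde L+\Psi$. We call $V$ *stationary* if $0\in\nabla\widetilde L(v)+\partial\Psi(v)$ for each row $v$. Every local minimizer is stationary.

## 4. Main Theory

**Theorem 1.** *Assume (i)–(iii) and (2), and let every row of $V^*$ be $k$-sparse. Suppose that $\zeta<\mu<\kappa$ and $8k\tau\le\mu-\zeta$. Put $\alpha=\kappa-\mu$.*

*(a) If moreover $8k\tau\log(ed/k)\le\mu-\zeta$, then $\mathcal F$ is $\alpha$-strongly convex on $\mathbb R^{\varpi\times d}$ for every $Z$.*

*(b) Suppose $\|\nabla\mathcal L(\hat V_O)\|_\infty\le\lambda$, and let $s_2$ count the entries with $0<|(\hat V_O)_{ij}|<\nu$. Then $\mathcal F$ attains its minimum, and every stationary point $\hat V$ satisfies*
$$\|\hat V-\hat V_O\|_F\le\lambda\sqrt{s_2}/\alpha .$$
*If $s_2=0$, then $\hat V_O$ is the global minimizer and the only stationary point.*

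*(c) Let $X$ be fixed, $\gamma=0$ and $\max_j\Sigma_{jj}\le M^2$. For $\delta\in(0,1)$, put $\ell=\log(\varpi d/\delta)$ and take $\lambda\ge M\sigma\sqrt{2\ell/n}$. Let $s_2^*$ count the entries with $0<|V^*_{ij}|<\nu+2\sigma\sqrt{\ell/(\kappa n)}$. With probability at least $1-3\delta$, part (b) applies with $s_2\le s_2^*$, and every stationary point satisfies*
$$\|\hat V-V^*\|_F\le\frac{2\sigma\big(\sqrt{s^*}+\sqrt{\log(1/\delta)}\big)}{\sqrt{\kappa n}}+\frac{\lambda\sqrt{s_2^*}}\alpha .$$
*On this event, $\hat V=\hat V_O$ if $s_2^*=0$.*

**Remark.** Take $k=d$, $\tau=0$ and $\kappa=\gamma>\zeta$. Then (4) is the estimator of Liu & Shen (2019), and part (b) is the corrected form of their oracle statement. Theorem 1 also permits $\gamma=0$ and $d\gg n$. It places no bound on $\|V^*\|_\infty$, and its error has no $\sqrt\varpi$ term. Under (a), the estimator is moreover a globally Lipschitz function of $Z$, whether or not model (1) holds.

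The proof rests on two lemmas. Put $\mu_0=\mu-\zeta$. By (i) and (iii), $f=f_0+\frac{\mu_0}2t^2$ with $f_0$ convex and $f_0(0)=0$, and $\partial f(0)=[-\lambda,\lambda]$. Since $0\le r<1$, Jensen's inequality gives
$$\sum_j\eta_j^r\le d^{1-r}k^r=k(d/k)^{1/\Lambda}\le ek\qquad(\eta\in\mathcal H).\tag{5}$$

**Lemma 1.** *Let $w$ be $k$-sparse. Then $\Psi(w)=\sum_jf(w_j)$. If $g_j\in\partial f(w_j)$ for all $j$, then for every $v\in\mathbb R^d$,*
$$\Psi(v)\ge\Psi(w)+\langle g,v-w\rangle+\frac{\mu_0}{8k}\|v-w\|_1^2 .$$

*Proof.* Let $S=\mathrm{supp}(w)$. Convexity and $f(0)=0$ give $\theta f(t/\theta)\ge f(t)$ for $0<\theta\le1$. Hence $\Psi(w)\ge\sum_jf(w_j)$. For the reverse inequality, take $\eta=(1-\epsilon)\mathbf 1_S+\epsilon(k/d)\mathbf 1\in\mathcal H$ and let $\epsilon\downarrow0$.

Now fix $\eta\in\mathcal H$, and write $\theta_j=\eta_j^r$ and $h=v-w$. For $j\in S$,
$$\theta_jf(v_j/\theta_j)\ge f(v_j)\ge f(w_j)+g_jh_j+\frac{\mu_0}2h_j^2 .$$
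For $j\notin S$, the bound $f(t)\ge g_jt+\frac{\mu_0}2t^2$ gives
$$\theta_jf(v_j/\theta_j)\ge g_jh_j+\frac{\mu_0}2\frac{h_j^2}{\theta_j}.$$
By Cauchy–Schwarz and (5),
$$\sum_{j\in S}h_j^2+\sum_{j\notin S}\frac{h_j^2}{\theta_j}\ge\frac{\|h\|_1^2}{|S|+\sum_{j\notin S}\theta_j}\ge\frac{\|h\|_1^2}{4k}.$$
Sum over $j$ and take the infimum over $\eta$. □

**Lemma 2.** *For all $v,w\in\mathbb R^d$ and $t\in[0,1]$,*
$$\Psi(tv+(1-t)w)\le t\Psi(v)+(1-t)\Psi(w)-\frac{t(1-t)}2\cdot\frac{\mu_0}{8k\Lambda}\|v-w\|_1^2 .$$

*Proof.* The sum in (3) equals $J_0+J_1$, where
$$J_0(v,\eta)=\sum_j\eta_j^rf_0(v_j/\eta_j^r),\qquad J_1(v,\eta)=\frac{\mu_0}2\sum_jv_j^2\eta_j^{-r}.$$
The perspective $(x,\theta)\mapsto\theta f_0(x/\theta)$ is jointly convex. It is nonincreasing in $\theta$ because $f_0(0)=0$. Since $\eta\mapsto\eta^r$ is concave, $J_0$ is jointly convex.

Consider a segment in $\mathbb R^d\times\mathcal H$ with direction $(h,\dot\eta)$. At a point $(x,\eta)$ of the segment, put $y_j=x_j\dot\eta_j/\eta_j$. The second derivative of $x_j^2\eta_j^{-r}$ along the segment is
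$$\eta_j^{-r}\big[2h_j^2-4rh_jy_j+r(r+1)y_j^2\big]=\eta_j^{-r}\Big[r(r+1)\Big(y_j-\frac{2h_j}{r+1}\Big)^2+\frac{2(1-r)}{1+r}h_j^2\Big]\ge\frac{h_j^2}{\Lambda\eta_j^r}.$$
By Cauchy–Schwarz and (5), the second derivative of $J_1$ is at least
$$\frac{\mu_0\|h\|_1^2}{2ek\Lambda}\ge\frac{\mu_0\|h\|_1^2}{8k\Lambda}.$$
Thus $J_0+J_1$ satisfies the asserted inequality between any two points $(v,\eta)$ and $(w,\eta')$. Since $\mathcal H$ is convex, taking infima over $\eta$ and $\eta'$ completes the proof. □

*Proof (of Theorem 1).* For (a) and (b), we work with one row and then sum over rows. The function $\widetilde L$ is quadratic with Hessian $\Sigma-\mu I$, and (2) gives
$$h^T(\Sigma-\mu I)h\ge\alpha\|h\|^2-\tau\|h\|_1^2.\tag{6}$$
Also $\Sigma_{SS}\succeq(\kappa-k\tau)I\succeq\frac\kappa2I$ whenever $|S|\le k$, so $\hat V_O$ is well defined.

(a) Here $\tau\le\mu_0/(8k\Lambda)$. The $l_1$ term in Lemma 2 therefore absorbs the one in (6), and $F$ is $\alpha$-strongly convex.

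(b) Let $w$ be the row of $\hat V_O$. Put $g_j=f'(w_j)$ if $w_j\ne0$, and $g_j=-\nabla L(w)_j$ otherwise. The gradient hypothesis gives $g_j\in\partial f(w_j)$. Let $u=\nabla\widetilde L(w)+g$. Since $\nabla L(w)$ vanishes on the true support, $u_j=p_\lambda'(w_j)$ if $w_j\neq0$, and $u_j=0$ otherwise. The values $\|u\|^2$ for the different rows thus sum to at most $\lambda^2s_2$.

For any $v$, put $h=v-w$. Lemma 1, (6) and $\tau\le\mu_0/(8k)$ yield
$$F(v)\ge F(w)+\langle u,h\rangle+\frac\alpha2\|h\|^2 .$$
The finite convex function $\Psi$ is continuous, so $F$ attains its minimum. For $g'\in\partial\Psi(v)$, Lemma 1 also gives
$$\langle g',h\rangle\ge\Psi(v)-\Psi(w)\ge\langle g,h\rangle+\tau\|h\|_1^2 .$$
Adding (6), we obtain
$$\langle\nabla\widetilde L(v)+g'-u,\;v-w\rangle\ge\alpha\|v-w\|^2.\tag{7}$$
At a stationary point, choose $g'=-\nabla\widetilde L(v)$. Then $\|v-w\|\le\|u\|/\alpha$, which proves (b).

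(c) Let $S_i$ be the support of row $i$ of $V^*$. The oracle residual in row $i$ is an orthogonal projection of the noise in that row. Hence each entry of $\nabla\mathcal L(\hat V_O)$ is a centered Gaussian with variance at most $M^2\sigma^2/n$.

On $S^*$, the error $\hat V_O-V^*$ is a centered Gaussian vector. Its covariance is block diagonal, with blocks $\frac{\sigma^2}n\Sigma_{S_iS_i}^{-1}\preceq\frac{2\sigma^2}{\kappa n}I$. The bound $\mathbb P(|N(0,1)|>t)\le e^{-t^2/2}$ and a union bound show that each of
$$\|\nabla\mathcal L(\hat V_O)\|_\infty\le\lambda,\qquad\|\hat V_O-V^*\|_\infty\le2\sigma\sqrt{\ell/(\kappa n)}$$
fails with probability at most $\delta$. By Gaussian concentration, the same is true of
$$\|\hat V_O-V^*\|_F\le\sigma\sqrt{2/(\kappa n)}\,\big(\sqrt{s^*}+\sqrt{2\log(1/\delta)}\big).$$
When all three bounds hold, (b) applies with $s_2\le s_2^*$. The triangle inequality finishes the proof. □

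**Corollary 1.** *Let $d\ge2$, and let the columns of $X$ be i.i.d. $N(0,\Gamma)$ and independent of $W$, with $\Gamma_{jj}\le1$ and $\Gamma\succeq\kappa_0I$. Take $\gamma=0$, $\kappa=\kappa_0/32$, $\mu=3\kappa/4$, and MCP with $\zeta=\kappa/4$ and $\lambda=2\sigma\sqrt{2\ell/n}$. There are absolute constants $C,c>0$ with the following property. Suppose the rows of $V^*$ are $k$-sparse,*
$$\min_{(i,j)\in S^*}|V^*_{ij}|\ge\frac{C\sigma}{\kappa_0}\sqrt{\frac\ell n},\qquad\text{and}\qquad n\ge\frac C{\kappa_0}\,k\log d\,\log\frac{ed}k .$$
*Then, with probability at least $1-3\delta-e^{-cn}$, $\mathcal F$ is strongly convex and its minimizer is $\hat V_O$. If the factor $\log(ed/k)$ is dropped, $\hat V_O$ is still the only stationary point with this probability.*

*Proof.* Theorem 1 of Raskutti et al. (2010) gives absolute constants $c_1,c_2>0$ such that, with probability at least $1-c_1e^{-c_2n}$,
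$$\|X^Th\|/\sqrt n\ge\tfrac14\|\Gamma^{1/2}h\|-9\sqrt{(\log d)/n}\,\|h\|_1\qquad\text{for all }h.$$
This implies (2) with $\kappa=\kappa_0/32$ and $\tau=81(\log d)/n$. Gaussian concentration gives $\max_j\Sigma_{jj}\le4$ with probability at least $1-de^{-n/2}$. Apply Theorem 1 conditionally on $X$. □

The next theorem shows that no other choice of penalty removes the extra logarithm. It holds already for one response.

**Theorem 2.** *For every $B>0$ and $\beta\in(0,1)$ there is $c>0$ with the following property. Let $\varpi=1$, $\gamma=0$, $n,d\ge1/c$ and $1\le s\le\min\{d^\beta,n\}$. Let $X$ have i.i.d. $N(0,1)$ entries, independent of $W$, and put $a=B\sigma\sqrt{(\log d)/n}$.*

*Let $P:\mathbb R^d\to\mathbb R$ be any nonrandom function, which may depend on $n,d,s,\sigma$ and $B$. Suppose that, for every $s$-sparse $V^*$ whose nonzero entries have magnitude at least $a$,*
$$\mathbb P\big(\mathcal L+P\text{ is convex and }\hat V_O\text{ minimizes it}\big)\ge\tfrac12.\tag{8}$$
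*Then $n\ge c\,s\log^2d$.*

We first record two standard Gaussian facts.

**Lemma 3.** *Let $g\sim N(0,I_l)$.*

*(a) If $E$ is closed, then $\mathbb P(g\in E)\,\mathbb E\,\mathrm{dist}(g,E)^2\le1$.*

*(b) Let $\bar g_m$ be the mean of the $m$ largest $|g_j|$, and let $\chi(l,m)=\mathbb E\bar g_m$. Then $\mathrm{Var}(\bar g_m)\le1/m$. Once $l/m$ exceeds an absolute constant,*
$$\sqrt{\log(l/m)}\le\chi(l,m)\le\sqrt{2\log(2l)}.$$

*Proof.* The Gaussian Poincaré inequality bounds the variance of a function by its squared Lipschitz constant. For $T=\mathrm{dist}(g,E)$, Cauchy–Schwarz gives $(\mathbb ET)^2\le\mathbb P(g\notin E)\,\mathbb ET^2$. Hence $\mathbb P(g\in E)\,\mathbb ET^2\le\mathrm{Var}(T)\le1$.

The function $\bar g_m$ is $m^{-1/2}$-Lipschitz. It is at most $\max_j|g_j|$, and at least the mean of the maxima over $m$ disjoint blocks of size $\lfloor l/m\rfloor$. The expected maximum of $j$ independent copies of $|N(0,1)|$ is at most $\sqrt{2\log(2j)}$ and is asymptotic to $\sqrt{2\log j}$. □

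The proof of Theorem 2 studies the average of $P$ along sparse rays. The oracle property forces this profile to rise and then become flat. Convexity along approximate null vectors of the design gives a midpoint inequality at each of about $\log d$ scales. With too few samples, these inequalities together force the profile to be constant. Accumulating convexity along a dyadic martingale is an idea from Banach space theory (Pisier, 1975).

*Proof (of Theorem 2).* If the theorem fails, there is a sequence of instances satisfying (8) with
$$n,d\to\infty,\qquad n=o(s\log^2d).\tag{9}$$
All statements below refer to sufficiently late terms of this sequence. Replacing $s$ by $\lceil s/4\rceil$ preserves (8) and (9), so we may assume $n\ge2s+2$.

Put $A=X^T/\sqrt n$. Measure coefficients in units of $a$, divide the objective by $a^2$, and subtract a constant from $P$. The objective becomes
$$\tfrac12\|y-Av\|^2+P(v),\qquad y=Av^*+\xi,\qquad\xi\sim N(0,\varepsilon^2I_n),\qquad\varepsilon=\frac1{B\sqrt{\log d}},$$
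with $P(0)=0$ and signal threshold $1$.

*Step 1: $P$ is weakly convex and locally Lipschitz.* Let $\mathcal G$ be the closed set of matrices $A'$ for which $\frac12\|A'v\|^2+P(v)$ is convex in $v$. By (8), $\mathbb P(A\in\mathcal G)\ge1/2$, so $\mathbb E[A^TA\mid A\in\mathcal G]\preceq2I$. Averaging over this event shows that $G=P+\|\cdot\|^2$ is convex. The first-order condition at any minimizer $x$ of the objective therefore gives
$$P(v)\ge P(x)+\langle A^T(y-Ax),v-x\rangle-\|v-x\|^2\qquad\text{for all }v.\tag{10}$$

Fix $S$ with $|S|=s$, and let $\mathbb R^S$ denote the vectors supported in $S$. Call $x\in\mathbb R^S$ *flat* if
$$P(v)\ge P(x)-\|v-x\|^2\qquad\text{for all }v\in\mathbb R^S.\tag{11}$$
Taking $v=0$ shows that flat points satisfy $G(x)\le2\|x\|^2$. By (10) and the normal equations, an oracle estimator on $S$ that minimizes the objective is flat.

By the formula for the inverse Wishart mean, the oracle estimator has mean squared error $\varepsilon^2ns/(n-s-1)\le2\varepsilon^2s$. Its error thus exceeds $4\varepsilon\sqrt s$ with probability at most $1/8$. Together with (8), this proves:

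($*$) Every $v^*\in\mathbb R^S$ with $\min_{j\in S}|v_j^*|\ge1$ lies within $4\varepsilon\sqrt s$ of a flat point.

Since $4\varepsilon\le1$, every point of $\mathbb R^S$ lies within $2\sqrt s$ of a flat point. It follows that each $v\in\mathbb R^S$ is a convex combination of flat points within distance $5\sqrt s$ of $v$. Otherwise some unit vector $\vartheta\in\mathbb R^S$ would satisfy $\langle\vartheta,x-v\rangle\le0$ for all such points $x$, and a flat point within $2\sqrt s$ of $v+3\sqrt s\,\vartheta$ would violate this. Consequently,
$$G(v)\le2(\|v\|+5\sqrt s)^2\qquad\text{for every }s\text{-sparse }v.$$

Let $N$ be the norm whose unit ball is the convex hull of the $s$-sparse vectors of length at most $\sqrt s$. Then $\|v\|\le\sqrt s\,N(v)$, with equality for $s$-sparse $v$. Convexity and $G(v)\ge-G(-v)$ give $|G(v)|\le2s(N(v)+5)^2$ for all $v$.

A convex function bounded in absolute value by $H$ on a ball of radius $2R$ is $(2H/R)$-Lipschitz on the concentric ball of radius $R$. For $R\ge1$, $G$ is therefore $196sR$-Lipschitz with respect to $N$ on $\{N\le R\}$. On that set, $\|\cdot\|^2$ is $2sR$-Lipschitz. Hence
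$$|P(v)-P(v')|\le200\,s\,\big(1+N(v)+N(v')\big)\,N(v-v').\tag{12}$$

*Step 2: the limiting profile is eventually flat but not constant.* Let $\pi$ be a uniformly random signed permutation of the coordinates, and put $\bar P(v)=\mathbb EP(\pi v)$. Since $N$ is invariant under $\pi$, the function $\bar P$ also satisfies (12). Let $\mathbf e$ be the indicator vector of $\{1,\dots,s\}$, and define
$$\varphi(t)=\bar P(t\mathbf e)/s .$$
By (12) and the Arzelà–Ascoli theorem, we may pass to a subsequence along which $\varphi\to\varphi_\infty$ locally uniformly. The limit is continuous and even, and $\varphi_\infty(0)=0$.

Fix $t,t'\ge1$. Apply ($*$) to $t\pi\mathbf e$, and then use (11) and (12). Uniformly in $\pi$,
$$P(t'\pi\mathbf e)\ge P(t\pi\mathbf e)-s(|t-t'|+4\varepsilon)^2-o(s).$$
Averaging, passing to the limit and exchanging $t$ with $t'$ gives $|\varphi_\infty(t)-\varphi_\infty(t')|\le(t-t')^2$. Thus $\varphi_\infty$ is constant on $[1,\infty)$. In particular, it attains its maximum over $\mathbb R$.

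Next take $v^*=0$, whose oracle estimator is $0$. By (8) and (10), $A^T\xi$ lies in the closed set $D=\partial G(0)$ with probability at least $1/2$. Given $\xi$, this vector has the law of $(\|\xi\|/\sqrt n)g$ with $g\sim N(0,I_d)$. Since $\mathbb P(\|\xi\|/\sqrt n<\varepsilon/2)\to0$, some number $\varepsilon'\ge\varepsilon/2$ satisfies $\mathbb P(\varepsilon'g\in D)\ge1/4$.

Let $\mathbf e(g)$ equal $\mathrm{sign}(g_j)$ on the $s$ coordinates with largest $|g_j|$, and zero elsewhere. It has the law of $\pi\mathbf e$. For $t>0$,
$$G(t\mathbf e(g))\ge\sup_{u\in D}\langle u,t\mathbf e(g)\rangle\ge t\varepsilon'\big(s\bar g_s-\sqrt s\,\mathrm{dist}(g,D/\varepsilon')\big).$$
Taking expectations and using Lemma 3(a) gives $\varphi(t)+t^2\ge t\varepsilon'(\chi(d,s)-2)$. By Lemma 3(b),
$$\varphi_\infty(t)\ge\frac{\sqrt{1-\beta}}{2B}\,t-t^2\qquad(t>0).\tag{13}$$
So $\varphi_\infty$ is not constant.

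*Step 3: approximate null vectors exist at many scales.* Put $\omega(z)=\inf_{A'\in\mathcal G}\|A'z\|^2$. The definition of $\mathcal G$ gives $P(v+z)+P(v-z)-2P(v)\ge-\omega(z)$. Averaging over $\pi$,
$$\bar P(v+z)+\bar P(v-z)-2\bar P(v)\ge-\mathbb E\,\omega(\pi z)\qquad\text{for all }v,z.\tag{14}$$

Fix $\beta<\beta_1<\beta_2<1$, and let $\mathcal I$ be the set of powers of two in $[d^{\beta_1},d^{\beta_2}]$. Then $|\mathcal I|\asymp\log d$. Every $m\in\mathcal I$ satisfies $2s\le n\le m\le d-s$, and $\chi_m:=\chi(d-s,m)\asymp\sqrt{\log d}$ uniformly in $m$. Define $\rho>0$ and $\Delta_m$ by
$$\Delta_m=\rho\chi_m\sqrt{s/n},\qquad\sum_{m\in\mathcal I}\Delta_m^2=1 .$$
By (9),
$$\rho^2\asymp\frac n{s\log^2d}\to0,\qquad\max_{m\in\mathcal I}\Delta_m\to0.\tag{15}$$

Let $u_m$ equal $s/m$ on the coordinates $s+1,\dots,s+m$, and zero elsewhere. Obtain $w_m$ from $u_m$ by reversing the signs of half of these entries. Put $z_m=\Delta_m\mathbf e+\rho w_m$. We claim that
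$$\mathbb E\,\omega(\pi z_m)\le s\Delta_m^2\big(12/n+4/\chi_m^2\big).\tag{16}$$

To prove this, we couple $\pi z_m$ with $A$. Draw $\mathbf e'$ with the law of $\pi\mathbf e$, independently of $A$, and put $\vartheta=A\mathbf e'/\|A\mathbf e'\|$. For $j\notin\mathrm{supp}(\mathbf e')$, let $g_j=\sqrt n\langle\vartheta,A_j\rangle$, where $A_j$ is the $j$-th column of $A$. Given $\mathbf e'$ and the columns in its support, the $g_j$ are i.i.d. $N(0,1)$. They are also conditionally independent of the components of the remaining columns orthogonal to $\vartheta$.

Let $w'_j=-(s/m)\,\mathrm{sign}(g_j)$ on the $m$ coordinates with largest $|g_j|$, and zero elsewhere. Then $z'=\Delta_m\mathbf e'+\rho w'$ has the law of $\pi z_m$. The choice of $\Delta_m$ gives
$$\langle\vartheta,Az'\rangle=\Delta_m\big(\|A\mathbf e'\|-\sqrt s\big)-\frac{\rho s}{\sqrt n}(\bar g_m-\chi_m).$$
The two terms are independent, and the second is centered. Moreover,
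$$\mathbb E(\|A\mathbf e'\|-\sqrt s)^2\le s\,\mathbb E(\|A\mathbf e'\|^2/s-1)^2=2s/n .$$
The part of $Az'$ orthogonal to $\vartheta$ has expected squared norm at most
$$\rho^2\|w'\|^2=\frac{\rho^2s^2}m=s\Delta_m^2\frac n{m\chi_m^2}\le\frac{s\Delta_m^2}{\chi_m^2}.$$
With the variance bound of Lemma 3(b), these estimates yield
$$\mathbb E\|Az'\|^2\le2s\Delta_m^2\big(1/n+1/\chi_m^2\big),\qquad\|z'\|^2\le2s\Delta_m^2 .$$
Comparing $A$ with a nearest point of $\mathcal G$ in Frobenius norm gives
$$\omega(z')\le2\|Az'\|^2+2\|z'\|^2\,\mathrm{dist}(A,\mathcal G)^2 .$$
By Lemma 3(a), $\mathbb E\,\mathrm{dist}(A,\mathcal G)^2\le2/n$. This proves (16).

*Step 4: summing over the scales.* Put $\varphi_m(t)=\bar P(t\mathbf e+\rho u_m)/s$. Both $u_m+w_m$ and $u_m-w_m$ are obtained from $u_{m/2}$ by permuting coordinates outside $\{1,\dots,s\}$. Apply (14) with $v=t\mathbf e+\rho u_m$ and $z=z_m$, and use (16). For all $t\in\mathbb R$ and $m\in\mathcal I$,
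$$\varphi_m(t)\le\tfrac12\big[\varphi_{m/2}(t+\Delta_m)+\varphi_{m/2}(t-\Delta_m)\big]+\Delta_m^2\big(6/n+2/\chi_m^2\big).$$
Let $U=\sum_{m\in\mathcal I}\pm\Delta_m$, with independent uniform signs. Iterating from $m_+=\max\mathcal I$ down to $m_-=\min\mathcal I$ gives
$$\varphi_{m_+}(t)\le\mathbb E\,\varphi_{m_-/2}(t+U)+o(1).$$

For $m\ge s$, the vector $u_m$ is the average of the indicators of the $s$-subsets of its support, so $N(u_m)\le1$. By (12),
$$|\varphi_m(t)-\varphi(t)|\le200\rho(1+2|t|+\rho).$$
Since $\rho\to0$, we obtain $\varphi(t)\le\mathbb E\varphi(t+U)+o(1)$ for each fixed $t$.

By (15) and the central limit theorem, $U$ converges in law to $g_0\sim N(0,1)$. The bounds $\mathbb EU^4\le3$ and $|\varphi(t)|\le200|t|(1+|t|)$ give uniform integrability. Therefore
$$\varphi_\infty(t)\le\mathbb E\,\varphi_\infty(t+g_0)\qquad\text{for all }t.$$
Take $t$ to be a maximizer of $\varphi_\infty$. Since $g_0$ has a positive density and $\varphi_\infty$ is continuous, $\varphi_\infty$ must be constant. This contradicts (13) and $\varphi_\infty(0)=0$. □

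**Remark.** Take $k=s$, $\Gamma=I$ and $\delta=1/12$ in Corollary 1. For $B$ above an absolute constant and $d$ large, the penalty $\mathscr R$ satisfies (8) whenever $n\ge Cs\log^2d$, with $C$ absolute. So for each such fixed $B$ and for $s\le d^\beta$, the sample size at which a design-independent penalty can give both convexity and the oracle property is exactly of order
$$n\asymp s\log^2d .$$
Uniqueness of the stationary point needs only $n\gtrsim s\log d$.

## 5. Optimization Algorithm

Choose $K>\max\{\mu,2\|\Sigma\|_{\mathrm{op}}\}$. For each row, run the proximal gradient iteration
$$v^{t+1}=\mathop{\arg\min}_{v\in\mathbb R^d}\ \langle\nabla L(v^t),v\rangle+\frac K2\|v-v^t\|^2+\mathscr R(v).\tag{17}$$
This subproblem is strongly convex. After substituting (3), it is jointly convex in $(v,\eta)$ by the proof of Lemma 2. Its coordinates interact only through the constraint $\sum_j\eta_j\le k$, so one scalar Lagrange multiplier separates it into $d$ problems in two variables.

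**Proposition 1.** *Under the conditions of Theorem 1(b) with $s_2=0$, for every starting point $V^0$,*
$$\|V^t-\hat V_O\|_F\le\sqrt2\,(1+\alpha/K)^{-t}\,\|V^0-\hat V_O\|_F .$$

*Proof.* Let $w$ be a row of $\hat V_O$. Put $Q=KI-\Sigma$ and $\|h\|_Q^2=h^TQh$, so that $\frac K2I\preceq Q\preceq KI$. The optimality condition for (17) reads
$$Q(v^t-v^{t+1})\in\nabla\widetilde L(v^{t+1})+\partial\Psi(v^{t+1}).$$
Since $s_2=0$, inequality (7) holds with $u=0$. Hence
$$\langle Q(v^t-v^{t+1}),v^{t+1}-w\rangle\ge\frac\alpha K\|v^{t+1}-w\|_Q^2 .$$
Writing $v^t-v^{t+1}=(v^t-w)-(v^{t+1}-w)$ and applying Cauchy–Schwarz gives
$$(1+\alpha/K)\|v^{t+1}-w\|_Q\le\|v^t-w\|_Q .$$
Iterate this inequality, convert to the Euclidean norm, and sum the squares over rows. □

Proposition 1 does not use the extra condition in Theorem 1(a).

## 6. Conclusion

SCAD and MCP can be extended from sparse vectors to the whole space so that penalized least squares is strongly convex and returns the unbiased oracle estimator. For Gaussian designs this takes order $s\log^2d$ samples, and no design-independent penalty achieves a smaller order. Our lower bound assumes $s\le d^\beta$ and a signal threshold of order $\sigma\sqrt{(\log d)/n}$, which is the order needed for support recovery (Ndaoud & Tsybakov, 2020). It does not cover much larger thresholds or penalties built from the design, and we have not determined the best constant.
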